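\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\debt}{\mathrm{debt}}
\newcommand{\E}{\mathbb{E}}

\title{Almost-Optimal Density Estimation in Almost-Linear Time\\
Using Variable-Shape Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be an arbitrary probability density on the unit square. We study the problem of estimating $p$ from samples nearly as well as the best histogram with $k$ bins, when the bins may be \emph{arbitrary} triangles or convex polygons. Their positions, orientations and aspect ratios are unknown. Near-linear time algorithms were previously known for intervals and for axis-parallel boxes.

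We give an algorithm that uses $(k/\eps^2)^{1+o(1)}$ samples and time, and outputs a hypothesis $h$ with $\dtv(p,h)\le(2+o(1))\cdot\opt_k(p)+\eps$. Here $\opt_k(p)$ is the total variation distance from $p$ to the closest such histogram. The cost depends only polylogarithmically on the height of that histogram. The sample size and running time are optimal up to subpolynomial factors, and the constant $2$ is optimal. As an application, bounded planar densities with convex level sets can be learned agnostically with $\eps^{-7/2-o(1)}$ samples and time, and this exponent is optimal.
\end{abstract}

\section{Introduction}

How should the bins of a histogram be chosen? On the real line a bin has a position and a width, and both can be chosen automatically at almost no cost. Chan, Diakonikolas, Servedio and Sun~\cite{CDSS14} showed that $\tilde O(k/\eps^2)$ samples and time suffice to match the error of the best $k$-bin histogram, up to a constant factor and an additive $\eps$. They also stated the general goal for density estimation: a nearly optimal sample size, and a running time nearly linear in it.

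In the plane a bin also has a \emph{shape}. Spatial data follow roads, coasts, faults and borders, and the partitions that describe them are maps, triangulations and Voronoi diagrams. The goal above has been reached for axis-parallel bins~\cite{DLS18}. But a density made of $k$ diagonal stripes already needs on the order of $k^2$ axis-parallel bins for constant accuracy. We therefore ask:

\begin{quote}
{\em If a density in the plane is close to a histogram with $k$ bins of arbitrary polygonal shape, can it be learned as quickly as a histogram on the line?}
\end{quote}

We show that it can, up to subpolynomial factors and with the best possible approximation factor.

Call a density on $[0,1]^2$ \emph{$k$-flat} if the square can be tiled by at most $k$ triangles on each of which the density is constant. Let $\opt_{k,\Delta}(p)$ be the infimum of $\dtv(p,q)$ over all $k$-flat densities $q\le\Delta$. The height bound $\Delta$ is a precision parameter. For example, it is automatic with $\Delta=2^{2b+1}$ if the vertices have $b$-bit coordinates. Nothing is assumed about the density $p$.

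\begin{theorem}[Main]\label{thm:main}
Let $k\ge2$, $\Delta\ge1$ and $\eps,\gamma\in(0,1)$, and put
\[
N=\frac{4k\log(2\Delta)}{\gamma\eps},\qquad
H=\frac{\log(2\Delta)}{\gamma}\cdot 2^{\sqrt{\log N\log\log N}}.
\]
There is an algorithm that, given these parameters and sample access to a density $p$ on $[0,1]^2$, uses $(k/\eps^2)\cdot H^{O(1)}$ draws and time, and with probability at least $9/10$ outputs a piecewise constant density $h$ with
\[
\dtv(h,p)\le(2+\gamma)\cdot\opt_{k,\Delta}(p)+\eps .
\]
The hypothesis has a description of size $kH^{O(1)}$. It can be evaluated at any point to within a factor $1\pm\eps$ in time $H^{O(1)}$, and sampled in expected time $H^{O(1)}$.
\end{theorem}

If $\log\Delta$ and $1/\gamma$ are $(k/\eps)^{o(1)}$, the sample size and running time are $(k/\eps^2)^{1+o(1)}$. The overhead is subpolynomial, whereas on the line it is polylogarithmic, and we make no claim about practical constants. The hypothesis is improper: it is stored as a superposition of shapes and need not be $k$-flat.

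The difficulty is computational. Minimum distance estimation~\cite{DL01} needs only $\tilde O(k/\eps^2)$ samples, but its direct implementation takes time exponential in $k$. Fast algorithms for intervals and boxes first fix a nearly linear number of candidate bins, from which every bin can be assembled. Oblique bins have no such family. A long thin bin of mass $1/k$ has $k$ essentially different directions and $k$ offsets, so looking at each candidate once takes quadratic time. Moreover, a very thin bin is a set of nearly collinear sample points, and detecting collinear points is {\sc 3Sum}-hard in general~\cite{GO95}. To our knowledge no algorithm subquadratic in $k$ was known, even for constant $\eps$ and $\opt_{k,\Delta}(p)=0$. We use the fact that the true bins do not cross to find them while looking at only a small fraction of the candidates.

\medskip\noindent{\bf Applications.}
By Euler's formula, a density is $O(k)$-flat if it is constant on the faces of a polygonal map with $k$ edges, or on the cells of a partition of the square into $k$ convex sets. So Theorem~\ref{thm:main} competes at once with all maps, Voronoi diagrams and oblique decision trees of a given size. It also applies to shape-restricted estimation. Call a density \emph{unimodal} if all its superlevel sets are convex.

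\begin{corollary}\label{cor:unimodal}
Fix $\Delta\ge2$ and $\gamma>0$, and let $\opt$ be the distance from $p$ to the unimodal densities on $[0,1]^2$ bounded by $\Delta$. A hypothesis with error $(2+\gamma)\opt+\eps$ can be found with $\eps^{-7/2-o(1)}$ samples and time.
\end{corollary}

Neither the exponents nor the constant $2$ can be improved.

\begin{theorem}[Lower bounds, informal statement]\label{thm:lower-informal}
Theorem~\ref{thm:main} requires $\Omega(k/\eps^2)$ samples and Corollary~\ref{cor:unimodal} requires $\Omega(\eps^{-7/2})$. No finite sample size gives a factor below $2$ in Theorem~\ref{thm:main}.
\end{theorem}

These bounds follow from standard arguments and from~\cite{CDSS14}; see Section~\ref{sec:lower}.

\medskip\noindent{\bf Related work.}
On the line, the result of~\cite{CDSS14} was extended to piecewise polynomials with optimal sample size by Acharya {\em et al}~\cite{ADLS17}. Hao {\em et al}~\cite{HJOR22} brought the factor arbitrarily close to $2$. The work closest to ours is that of Diakonikolas, Li and Schmidt~\cite{DLS18}, who learn axis-parallel histograms in fixed dimension in near-linear time, with factor at most $11$. Wedgelets~\cite{Don99} allow one oblique cut per dyadic square, which does not represent many long thin bins economically. Agarwal and Suri~\cite{AS98} approximate optimal polygonal partitions by dynamic programming, in time that is a high-degree polynomial. For a finite list of candidate densities, factor $2$ is due to Bousquet, Kane and Moran~\cite{BKM19}. Kale, Shaeiri and Talwar~\cite{KST26} achieve it in time nearly linear in the length of the list, which here would be exponential in $k$.

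Our proof uses several known ideas. These are random cuttings~\cite{Cla87,HW87}, segment trees~\cite{BCKO08}, and exponential prices for packing~\cite{AAP93,Cla95}. Section~\ref{sec:inspect} adapts the combination of cuttings and subsampling that Matheny and Phillips~\cite{MP21} use for a single halfplane. Section~\ref{sec:reduction} boosts until no test distinguishes the hypothesis from the target~\cite{TTV09,HKRR18}, using the update of~\cite{KW97}. It obtains the factor $2$ through the triangle inequality, as in~\cite{BKM19}. Recursing on a few sampled subproblems is familiar from sublinear algorithms for increasing subsequences~\cite{ANSS22}. The main new ingredients are the search procedure of Section~\ref{sec:search} and its two-pass use in Section~\ref{sec:disc}.

\section{Preliminaries}\label{sec:prelims}

We use the real RAM model with uniform random reals. Logarithms are to base $2$. We write $f(X)=\int_Xf$ and $f_+=\max(f,0)$, so $\dtv(p,q)=\int(p-q)_+$. All sample points come from distributions with densities. Hence almost surely no three are collinear and none lies on a line fixed in advance.

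\smallskip\noindent{\bf Parameters.}
We may increase $N$ to exceed any absolute constant. Let $\lambda$ and $r$ be the smallest powers of two with
\[
\lambda\ge\log^7N,\qquad r\ge2^{\sqrt{\log N\log\log N}} .
\]
Then $\lambda=r^{o(1)}$ and $r=N^{o(1)}$. We use inequalities such as $100\lambda^3\le r$ without comment. All sizes and inverse accuracies below are $N^{O(1)}$. Factors $r^{O(1)}$ do not affect this exponent, so we can fix in advance a number $D=O(\log N/\log r)$ such that $r^D$ exceeds all of them. The choice of $r$ gives
\[
\lambda^{O(D)}=r^{O(1)} .
\]
``With high probability'' (w.h.p.) means with probability $1-N^{-\omega(1)}$, so we may take a union bound over all steps of the algorithm. A clock enforces the time bound in the exceptional case.

\smallskip\noindent{\bf The VC inequality.}
An \emph{example} is a random pair $(x,y)\in[0,1]^2\times\{-1,0,1\}$. Put $\nu(X)=\Pr[x\in X]$, and call $w(X)=\E[y\mathbf 1_X(x)]$ the \emph{weight} of $X$. Let $\nu_n$ and $w_n$ be the empirical versions on the first $n$ examples of an i.i.d.\ sequence. Fix a real function $\phi$ on the square. A set has \emph{complexity} at most $b$ if it is computed by a Boolean circuit of size $b$ whose inputs are halfplane tests and comparisons of $\phi(x)$ with constants.

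\begin{lemma}\label{lem:vc}
W.h.p.\ the following holds for all integers $1\le n,b\le N^{O(1)}$ and all sets $X$ of complexity at most $b\log^3N$. Both $|w_n(X)-w(X)|$ and $|\nu_n(X)-\nu(X)|$ are at most
\[
\sqrt{\frac{b\lambda\min\{\nu(X),\nu_n(X)\}}{n}}+\frac{b\lambda}{n}.
\]
In particular, each of $\nu(X)$ and $\nu_n(X)$ is at most twice the other plus $2b\lambda/n$.
\end{lemma}

\begin{proof}
We use the relative VC inequality~\cite[Theorem~5.1]{BBL05}. Suppose a class of events has at most $Z$ traces on any $2n$ points. Then with probability $1-\delta$, the true and empirical probabilities $P,P_n$ of every event satisfy
\[
|P-P_n|\le2\sqrt{v\min(P,P_n)}+4v,\qquad v=\ln(8Z/\delta)/n .
\]
Here $\ln Z=O(b\log^4N)$. Apply this to the events $\{x\in X\}$ and $\{x\in X,\,y=\pm1\}$, with $\delta=2^{-\log^2N}$.
\end{proof}

\noindent{\bf Strips and containers.}
A \emph{slab} is the part of the square between two vertical lines. A \emph{chord} is a segment joining the two vertical sides of a slab. A \emph{strip} is the closed region between two chords that do not cross. Strips of one slab with disjoint interiors are ordered from bottom to top.

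Fix a slab, and identify a non-vertical line with the pair of its heights at the two sides. Chords then become points of $[0,1]^2$ in a dual plane. The lines through a point $z$ of the slab form a dual line $z^*$. The point $z$ lies in a strip if and only if $z^*$ meets the \emph{dual segment} joining the strip's two chords.

A \emph{container} is an open convex polygon $Q$ in the dual plane with at most four vertices. It divides the slab into three sets of constant complexity. The first is $\langle Q\rangle=\{z:z^*\cap Q\neq\emptyset\}$. The others are the convex polygons $Q^{\uparrow}$ and $Q^{\downarrow}$ of points above, respectively below, all the lines in $Q$. If $Q$ contains the dual segment of a strip, then $\langle Q\rangle$ contains the strip.

Points will carry positive \emph{prices}. The price of a region is the total price of the points in it.

\begin{lemma}\label{lem:containers}
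Let $C$ be a set of $N^{O(1)}$ points in a slab, with total price at most $2m$. In time $(|C|+1)r^{O(1)}$ one can construct at most $r^2\lambda$ containers such that w.h.p.:
\begin{itemize}
\item[(i)] every set $\langle Q\rangle$ has price at most $m/(4r)$;
\item[(ii)] every strip of price at most $m/(r\lambda)$ has its dual segment in some container.
\end{itemize}
Part (ii) includes strips that consist of a single chord.
\end{lemma}

\begin{proof}
Make $t=\lceil r\log^2N\rceil$ independent draws. Each draw returns $z\in C$ with probability equal to its price divided by $2m$, and otherwise returns nothing. The dual lines of the drawn points cut the box $[-1,2]^2$ into convex faces. For every face and every pair of its edges, output the interior of the convex hull of the two edges. Repeat all of this $\lceil\log^2N\rceil$ times.

By the zone theorem~\cite[Chapter~8]{BCKO08}, the faces along any one line have $O(t)$ edges in total. Summing over the lines gives $\sum_F|F|^2=O(t^2)$, where $|F|$ is the number of edges of the face $F$. So there are $O(r^2\log^6N)$ containers.

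Containers and strips define only $N^{O(1)}$ distinct subsets of $C$. A subset of price more than $m/(4r)$ is missed by a repetition with probability at most $e^{-t/(8r)}$. A container meets no line drawn in its repetition, so (i) follows.

A strip as in (ii) is missed by a repetition with probability at least $1/2$, hence w.h.p.\ by some repetition. Its dual segment then lies in the interior of a face. Extend the segment until it meets the boundary of the face in two points. Orient the edges counterclockwise, each containing its initial vertex but not its final one, and take the two edges containing these points. Their final vertices lie strictly on opposite sides of the extended segment. So the interior of their convex hull contains the dual segment.
\end{proof}

\section{The algorithm and its analysis}\label{sec:algorithm}

The core of the algorithm finds a set on which the current hypothesis is wrong, whenever some family of disjoint triangles shows it to be wrong. Fix a distribution of examples in which $x$ has a density, and a function $\phi$ whose value is supplied with each example. An \emph{$(\alpha,V)$-witness} consists of at most $k$ triangles $T_i\subseteq[0,1]^2$ with disjoint interiors and total area at most $V$, together with thresholds $c_i$, such that
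\[
\sum_iw\bigl(T_i\cap\{\phi<c_i\}\bigr)\ge\alpha .
\]

\begin{theorem}\label{thm:disc}
Let $\alpha\in(0,1)$, $V>0$ and $\Lambda\ge1$, with $k\Lambda/\alpha\le N^{O(1)}$. There are a number $B=(r\Lambda)^{O(1)}$ and an algorithm {\tt Discriminate} that uses $Bk/\alpha^2$ examples and time. It gives one of the following answers, and w.h.p.\ the accompanying statement is true.
\begin{itemize}
\item {\sc None}: there is no $(\alpha,V)$-witness.
\item {\sc Far}: some measurable set has weight more than $\Lambda\alpha$.
\item A set $X$, with a description of size $Bk$: we have $w(X)\ge\alpha/B$.
\end{itemize}
In the last case, membership of any point $x$ in $X$ can be decided from $x$ and $\phi(x)$ in time $B$. There is also a sampler, running in time $B$, that outputs a point with sub-probability density $\mathbf 1_X/(BV)$ and otherwise outputs nothing.
\end{theorem}

Section~\ref{sec:search} gives a procedure that searches for many non-crossing strips at once. It relies on a test for a single small region, given in Section~\ref{sec:inspect}. Section~\ref{sec:disc} combines the two to prove Theorem~\ref{thm:disc}. Section~\ref{sec:reduction} deduces Theorem~\ref{thm:main}, and Section~\ref{sec:unimodal} deduces Corollary~\ref{cor:unimodal}.

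\subsection{The main search procedure}\label{sec:search}

\subsubsection{Intuition for the procedure}

Suppose a slab holds $m$ points and many hidden non-crossing strips, which we can recognize once we have isolated them. Lemma~\ref{lem:containers} gives about $r^2$ subproblems of size $m/r$. Recursing on all of them takes quadratic time.

Since the hidden strips are ordered, they form about $r$ consecutive groups, and each group lies in one subproblem. If the groups lie in different subproblems, a random subproblem is useful with probability about $1/r$. So $r$ random subproblems, of total size $m$, suffice to \emph{detect} the strips. To find most of them we repeat this about $r$ times, but only for as long as the repetitions keep finding something. A fruitless call is then cheap, and a fruitful one is paid for by what it finds. As a result the extra factor $r$ is lost once overall, and not once per level.

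We must also avoid counting the same discovery many times. So we double the prices of the points in each discovered region, and measure the size of a subproblem by its price. No point can then be discovered more than logarithmically often. The total increase in price measures progress.

\subsubsection{The procedure}

The input consists of disjoint slabs, a finite set $S$ of points in them, and initial prices $\pi_0\ge1$ with total $\Pi$. It also includes numbers $L\ge1$, $\eta\in(0,1]$ and $K_{\max}$, and a \emph{test} that accepts or rejects a region. Regions are always passed together with the points of $S$ in them. Put
\[
L^*=4r\lambda L,\qquad G=8r\lambda,\qquad W=(G+2)\lambda^{4D}=r^{O(1)},\qquad\zeta=\frac{\eta^2}{2W}.
\]
The current prices $\pi$ are global and never decrease. The \emph{gain} of a part of the execution is the increase in total price during it.

\begin{framed}
\noindent{\bf Procedure {\tt Search}:}
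For each slab $Y$ containing a point of $S$, repeatedly call {\tt Explore}$(Y,m,\eta m)$ with $m$ the current price of $Y$, until a call gains less than $\eta m$. Halt at once if $K_{\max}$ regions have been accepted.

\medskip
\noindent{\bf Procedure {\tt Explore}$(Y,m,\theta)$}, for a region $Y$ of current price at most $m$:
\begin{enumerate}
\item If $\theta>m$, return.
\item If $m\le L^*$, run the test on $Y$. If it accepts, record $Y$ and double the prices in $Y$. In either case return.
\item Multiply the prices in $Y$ by $1+\zeta$.
\item While the gain of this call is less than $\theta$, perform the following \emph{round}.
\begin{enumerate}
\item Apply Lemma~\ref{lem:containers} to $S\cap Y$ with the current prices.
\item For $a=1,2,4,\dots,G$, draw $r^2\lambda^2/a$ containers $Q$ independently and uniformly, and call {\tt Explore}$(Y\cap\langle Q\rangle,\,m/r,\,\theta/a)$ on each. End the round as soon as one of these calls returns with the round's gain at least $\theta/G$.
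\item If the round gained less than $\theta/G$, return.
\end{enumerate}
\end{enumerate}
\end{framed}

Step~3 serves only to limit the number of calls that contain any one point.

\subsubsection{Analysis of the procedure}

A family of \emph{targets} is a family of strips of the given slabs with the following properties. The strips have disjoint interiors, and no point of $S$ lies on their boundaries. Each has initial price at most $L$. Finally, the test accepts w.h.p.\ whenever it is run on a region that contains one of them. The procedure does not know the targets.

The \emph{debt} of a target $\sigma$ is $(2\pi_0(\sigma)-\pi(\sigma))_+$. Let $\debt(Y)$ be the total debt of the targets contained in $Y$. Three facts are immediate:
\begin{itemize}
\item $\debt(Y)\le\pi(Y)$;
\item a gain of $x$ reduces the total debt by at most $x$;
\item a target with positive debt has price less than $2L$.
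\end{itemize}

The \emph{work} of an execution is the sum of the parameter $m$ over all calls that pass Step~1. A call performs at most $G$ rounds and makes $r^{O(1)}$ recursive calls. So if the test takes time $r^{O(1)}m$, the running time is $r^{O(1)}$ times the work.

\begin{lemma}\label{lem:search}
Fix a family of targets. Suppose that {\tt Search} accepts $K'$ regions and has total gain $\Gamma$. Then w.h.p.:
\begin{itemize}
\item[(i)] The work is at most $W(\Pi/\eta+\Gamma/\eta^2)$, and $\Gamma\le\eta\Pi+2L^*K'$.
\item[(ii)] Each point of $S$ lies in $O(\log N)$ accepted regions, and in the regions of at most $P=r^{O(1)}/\eta^2$ calls.
\item[(iii)] If $K'<K_{\max}$, the final total debt is at most $W\eta(\Pi+\Gamma)$.
\end{itemize}
\end{lemma}

\begin{proof}
When a round starts we have $\pi(Y)<m+\theta\le2m$, so Lemma~\ref{lem:containers} applies. When a recursive call starts, its region has price at most $m/(4r)+\theta/G\le m/r$, as required. Let the \emph{height} of a call be the least $d\ge0$ with $m/r^d\le L^*$. Heights are at most $D$.

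\begin{claim}\label{claim:work}
A call of height $d$ and gain $\Gamma'$ has work at most $\lambda^{4d}\,\frac{m^2}{\theta}\left(1+\frac{G\Gamma'}{\theta}\right)$, counting all its descendants. This also holds for a call that is interrupted.
\end{claim}

\begin{proof}
We may assume $\theta\le m$, so the call itself contributes $m\le m^2/\theta$. This settles the case $d=0$. Let $d\ge1$ and $\kappa=\lambda^{4(d-1)}$. By induction, a recursive call with parameter $a$ and gain $\Gamma''$ has work at most
\[
\kappa\,\frac{am^2}{r^2\theta}+\kappa\,\frac{a^2}{r^2}\cdot\frac{m^2}{\theta}\cdot\frac{G\Gamma''}{\theta}.
\]
In one round the first terms add up to at most $\kappa\lambda^2(1+\log G)m^2/\theta\le\kappa\lambda^3m^2/\theta$. There are at most $1+G\Gamma'/\theta$ rounds. For the second terms, note that $a/r\le8\lambda$ and that the gains $\Gamma''$ add up to at most $\Gamma'$. The claim follows from $1+\kappa\lambda^3+64\kappa\lambda^2\le\kappa\lambda^4$.
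\end{proof}

\begin{claim}\label{claim:progress}
If $\debt(Y)\ge\lambda^d\theta$ when a call of height $d$ starts, and the call is not interrupted, then w.h.p.\ it gains at least $\theta$.
\end{claim}

\begin{proof}
We have $\theta\le\debt(Y)\le m$, so the call passes Step~1. If $d=0$, then $Y$ contains a target, the test accepts, and the gain is $\pi(Y)\ge\theta$.

Let $d\ge1$. It suffices to show that every round gains at least $\theta/G$. When a round starts, $\debt(Y)\ge\lambda^d\theta/2$. Put $b=m/(2r\lambda)$, so that $b>2L$. For each target in $Y$ with positive debt, let $x$ be the price of the points of $S\cap Y$ below it. Group these targets by the value of $\lfloor x/b\rfloor$. There are at most $4r\lambda+1\le G$ groups.

The targets are ordered, so each group lies in the strip between its lowest and its highest chord. The points of $S\cap Y$ in that strip have price at most $b+2L\le m/(r\lambda)$. By Lemma~\ref{lem:containers}(ii), each group lies in one of the regions $Y\cap\langle Q\rangle$.

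Let $d_1\ge d_2\ge\cdots$ be the debts of these regions, one for each container, padded with zeros. Then
\[
\debt(Y)\le d_1+\dots+d_G\le\sum_{a=1,2,4,\dots,G}a\,d_a .
\]
So for some $a$ there are $a$ containers whose regions each have debt at least $2\lambda^{d-1}\theta/a$. The draws for this $a$ miss all of them with probability at most $e^{-\lambda}$. If the round has not ended when one of them is reached, its debt has dropped by less than $\theta/G$ and is still at least $\lambda^{d-1}\theta/a$. By induction the call on it gains at least $\theta/a\ge\theta/G$.
\end{proof}

We now prove the lemma. By Claim~\ref{claim:work}, a call made by {\tt Search} with gain $\Gamma'$ has work at most $\lambda^{4D}(m/\eta+G\Gamma'/\eta^2)$. For all but the last call on a slab we have $m\le\Gamma'/\eta$. The values of $m$ in the last calls add up to at most $\Pi+\Gamma$. This gives the bound on the work.

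Step~3 gains in total at most $\zeta$ times the work, which is at most $(\eta\Pi+\Gamma)/2$. Step~2 gains at most $L^*K'$. This gives the bound on $\Gamma$. Both bounds hold at every moment, so the procedure terminates and the prices stay below $N^{O(1)}$.

For (ii), a price can be doubled only $O(\log N)$ times, and multiplied by $1+\zeta$ only $O(\log N/\zeta)$ times. Every call containing a given point is either a child of a call that executed Step~3 on that point, or one of the $O(\log N/\eta)$ calls made by {\tt Search} on its slab.

For (iii), apply Claim~\ref{claim:progress} to the last call on each slab. That call gained less than $\eta m$, so the debt of the slab was less than $\lambda^D\eta m$. Now sum over the slabs.
\end{proof}

\subsection{Testing a single region}\label{sec:inspect}

From now on we assume the event of Lemma~\ref{lem:vc}.

\begin{lemma}\label{lem:inspect}
Let $Y$ be a region of complexity $O(\log N)$ in a slab, containing at most $m$ of the first $n$ examples, where $m\ge1$. Let $g,v>0$ satisfy $(ng)^2\ge r^3m$. There is a test, running in time $r^{O(1)}m$, with the following properties.
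\begin{itemize}
\item[(i)] If it accepts, it returns a convex polygon $R$ with $O(1)$ sides and area at most $v$, and a set $A\subseteq Y\cap R$ of complexity $O(\log N)$ with $w_n(A)\ge g/(2\lambda)$.
\item[(ii)] It accepts w.h.p.\ if $Y$ contains a strip $\sigma$ of area at most $v$, with no example on its boundary, such that $w(\sigma\cap\{\phi<c\})\ge g$ for some $c$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\mu=\min\{1,(2m+2\lambda)/n\}$. Then $\nu(Y)\le\mu$ and $ng^2\ge r^2\mu$. Let $\mu_i=\mu/r^i$ and $n_i=\lceil n/r^i\rceil$. Whenever $\mu_i\ge g/\lambda$ we have
\begin{equation}\label{eq:enough}
n_i\mu_i\ge n\mu_i^2/\mu\ge r^2/\lambda^2\ge8\lambda r .
\end{equation}

The set $T=\sigma\cap\{\phi<c\}$ is defined by three unknown constraints: a lower chord, an upper chord and a threshold. We resolve them in this order. A \emph{node} consists of a region $Z$, a level $i$ with $\nu(Z)\le\mu_i$, and the number of constraints resolved so far. It holds those of the first $n_i$ examples that lie in $Z$. The root is $Y$ at level $0$.

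A node with $\mu_i<g/\lambda$ is discarded. Any other node holds at most $3n_i\mu_i$ examples, by Lemma~\ref{lem:vc} and~\eqref{eq:enough}. It is a \emph{candidate} if all three constraints are resolved. Otherwise we list at most $r^2\lambda$ pairs $(I,U)$ of an \emph{inside} set and an \emph{undecided} set, as follows.
\begin{itemize}
\item For the lower chord, apply Lemma~\ref{lem:containers} with unit prices and list the pairs $(Q^\uparrow,\langle Q\rangle)$. For the upper chord, list the pairs $(Q^\downarrow,\langle Q\rangle)$.
\item For the threshold, cut the real line at $O(r)$ quantiles of the values of $\phi$. For each gap $(c',c'')$, including the two unbounded ones, list the pair $(\{\phi\le c'\},\{c'<\phi<c''\})$.
\end{itemize}
In both cases each $U$ contains at most a $1/(8r)$ fraction of the node's examples. Hence
\[
\nu(Z\cap U)\le\frac{3\mu_i}{4r}+\frac{2\lambda}{n_i}\le\mu_{i+1}.
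\]
Each pair gives two children: $Z\cap I$ at level $i$ with the constraint resolved, and $Z\cap U$ at level $i+1$ with it unresolved.

The polygon $R$ of a candidate is the intersection of the two inside sets that resolved its chords. Among the candidates whose polygon has area at most $v$, let $A$ be the region $Z$ with the largest estimate $w_{n_i}(Z)$. Accept if $w_n(A)\ge g/(2\lambda)$. This gives (i). There are $O(D^3)(r^2\lambda)^{i+3}$ nodes at level $i$, each holding $O(n\mu/r^{2i})$ examples. So the time is $r^{O(1)}n\mu=r^{O(1)}m$.

For (ii), note that at each node some listed pair is \emph{correct}: all of $I$ satisfies the constraint, and nothing outside $I\cup U$ does. For a chord, take a container that contains it. For the threshold, take the gap with $c'<c\le c''$. Following one correct pair at each node gives a binary tree with $O(D^3)\le\lambda/2$ leaves. The regions of these leaves are disjoint and cover $T$.

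The discarded leaves account for at most $g/2$ of the weight of $T$. The candidate leaves are contained in $T$, and their polygons are contained in $\sigma$. So some eligible candidate has weight at least $g/\lambda$. By Lemma~\ref{lem:vc}, for every candidate both $w_{n_i}$ and $w_n$ differ from $w$ by at most
\[
\sqrt{\frac{\lambda\mu_i}{n_i}}+\frac{\lambda}{n_i}\le\sqrt{\frac{\lambda\mu}{n}}+\frac{\lambda^2\mu}{gn}\le\frac{g}{10\lambda}.
\]
Therefore $w_n(A)\ge7g/(10\lambda)$, and the test accepts.
\end{proof}

Now run {\tt Search} on the first $n$ examples with this test. Assume that
\begin{equation}\label{eq:sample}
(ng)^2\ge r^6L .
\end{equation}
Then Lemma~\ref{lem:inspect} applies in Step~2, since $m\le L^*\le r^3L$. The next lemma combines the accepted sets into one.

\begin{lemma}\label{lem:combine}
Suppose that \eqref{eq:sample} holds and the run accepts $K'\ge1$ regions, with sets $A_1,\dots,A_{K'}$. Then one can compute a set $X\subseteq\bigcup_iA_i$ with $w(X)\ge K'g/r$. It has a description of size $r^{O(1)}K'$. In time $r^{O(1)}P$ one can decide whether a point lies in $X$ and, if so, list the sets $A_i$ that contain it.
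\end{lemma}

\begin{proof}
Keep only the accepting calls and their ancestors. Let $X_j$ be the set of points that lie in at least $j$ of the sets $A_i$ and in the regions of at most $P$ kept calls. Membership is decided by descending the forest of kept calls, stopping if more than $P$ regions turn out to contain the point.

By Lemma~\ref{lem:search}(ii), we have $\sum_{j\le\lambda}w_n(X_j)=\sum_iw_n(A_i)\ge K'g/(2\lambda)$. Let $X$ be the set $X_j$ of largest empirical weight, so $w_n(X)\ge K'g/(2\lambda^2)$. This set has complexity $O(K'\log^2N)$, and $\nu_n(X)\le K'L^*/n$. By Lemma~\ref{lem:vc} and~\eqref{eq:sample},
\[
|w(X)-w_n(X)|\le\frac{K'(\sqrt{\lambda L^*}+\lambda)}{n}\le\frac{K'r\sqrt L}{n}\le\frac{K'g}{r^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc}}\label{sec:disc}

One difficulty remains. The hidden strips may hold only a small fraction of the points, which forces $\eta$ to be small. We can afford the resulting search, because such strips have high contrast and are visible in a smaller sample. But the set it produces is too slow to evaluate, since $P$ grows like $1/\eta^2$. We therefore search twice, and keep only the prices from the first pass. Under those prices the hidden strips hold a large share of the total, so the second pass can use a large $\eta$.

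\smallskip\noindent{\bf From triangles to strips.}
Draw a separate sample of $\lceil100\lambda k/\alpha\rceil$ examples and cut the square at every $\lambda$-th abscissa. By Lemma~\ref{lem:vc}, each of the resulting \emph{basic} slabs has $\nu$-mass at most $\alpha/(6k)$. The slabs of \emph{level} $j$ are the aligned unions of $2^j$ consecutive basic slabs.

Suppose that a witness exists, and fix one. From each of its triangles remove the basic slabs that contain the vertices. This loses weight at most $\alpha/2$ in total. What remains of a triangle is at most two trapezoids, each of which splits into at most two strips per level. The \emph{value} of such a strip is the weight of its intersection with the triangle's set $\{\phi<c_i\}$.

Some level has at most $4k$ strips with total value $\Omega(\alpha/\log N)$. Discard those of value less than $\alpha/(k\lambda)$. The others fall into $O(\log N)$ classes according to the power of two $s$ with $\nu(\sigma)\in[s,2s)$. Take the class of largest total value and sort it by value. As in the proof of Claim~\ref{claim:progress}, for some power of two $K\le4k$ it contains $K$ strips of value $\Omega(\alpha/(K\log^3N))$ each. Put
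\[
g=\frac{\alpha}{\lambda K},\qquad v=\frac{2V}{K}.
\]
The strips are disjoint, so $g/2\le s\le1/K$, and at least $K/2$ of them have area at most $v$. Call these strips \emph{good}. Each has value at least $g$, so Lemma~\ref{lem:inspect}(ii) applies to it.

\begin{framed}
\noindent{\bf Algorithm {\tt Discriminate}:}

\smallskip
\noindent Try every level and all powers of two $K\le4k$ and $s\in[g/2,1/K]$. Use the slabs of that level and the test of Lemma~\ref{lem:inspect} with $g,v$ as above. Let $K_{\max}=\lceil2r\lambda\Lambda K\rceil$ and $B_1=r^3\Lambda$.
\begin{enumerate}
\item Run {\tt Search} on the first $n_1=\lceil8r^6s/g^2\rceil$ examples with unit prices, and with
\[
L_1=8n_1s,\qquad\eta_1=\frac{Ks}{rWB_1}.
\]
Let $\rho(x)$ be the increase in the price of $x$. Put $\rho=0$ on later examples.
\item Run {\tt Search} on the first $n_2=\lceil16r^6/(Kg^2)\rceil$ examples, with
\[
\pi_0(x)=1+\frac{n_2\,\rho(x)}{B_1KL_1},\qquad L_2=\frac{16n_2}{K},\qquad\eta_2=\frac{1}{rWB_1}.
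\]
\item If the second pass accepted at least $K/(r^2B_1)$ regions, output its set $X$ from Lemma~\ref{lem:combine}.
\end{enumerate}
If any pass accepts $K_{\max}$ regions, output {\sc Far} immediately. If all choices are exhausted, output {\sc None}.
\end{framed}

Note that $n_2\ge n_1$ and that both passes satisfy~\eqref{eq:sample}. Let $\Gamma_1$ and $\Gamma_2$ be their gains.

\smallskip\noindent{\bf Running time.}
By Lemma~\ref{lem:search}(i),
\[
\Gamma_1\le\eta_1n_1+8r\lambda L_1K_{\max}\le B_1KL_1\le8B_1n_1 .
\]
Since $KL_1=8n_1Ks$, the work of the first pass is at most
\[
W\left(\frac{n_1}{\eta_1}+\frac{B_1KL_1}{\eta_1^2}\right)=(r\Lambda)^{O(1)}\,\frac{n_1}{Ks}=\frac{(r\Lambda)^{O(1)}}{Kg^2}\le(r\Lambda)^{O(1)}\,\frac{k}{\alpha^2}.
\]
The second pass starts with total price at most $2n_2$. By Lemma~\ref{lem:search}(i) again, its gain and its work are at most $(r\Lambda)^{O(1)}n_2$, which obeys the same bound.

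\smallskip\noindent{\bf The answers {\sc Far} and $X$.}
If a pass accepts $K_{\max}$ regions, Lemma~\ref{lem:combine} gives a set of weight at least $K_{\max}g/r\ge2\Lambda\alpha$. If a set $X$ is output, the same lemma gives $w(X)\ge\alpha/(\lambda r^3B_1)$. The query time is $(r\Lambda)^{O(1)}$ by the choice of $\eta_2$.

The polygons $R_i\supseteq A_i$ returned by the test have total area at most $K_{\max}v\le BV$. The sampler picks $i$ with probability $\mathrm{area}(R_i)/(BV)$ and draws a uniform point $x\in R_i$. It outputs $x$ if $x\in X$ and $i$ is the least index with $x\in A_i$. The output has the required density.

\smallskip\noindent{\bf The answer {\sc None}.}
Suppose that a witness exists. Consider the level and the values $s,K$ found above, and suppose that neither pass reaches $K_{\max}$. We show that Step~3 outputs a set.

By Lemma~\ref{lem:vc}, each good strip contains between $L_1/32$ and $L_1$ of the first $n_1$ examples. So the good strips are targets for the first pass. By Lemma~\ref{lem:search}(iii), their final debt is at most
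\[
W\eta_1\cdot9B_1n_1\le KL_1/256 .
\]
A good strip with $\rho(\sigma)<L_1/64$ has debt more than $L_1/64$, so there are at most $K/4$ such strips. Hence at least $K/4$ good strips have $\rho(\sigma)\ge L_1/64$.

In the second pass each of these has initial price at least $n_2/(64B_1K)$. Fewer than $K/8$ of them have initial price above $L_2$, because the total price is at most $2n_2$. The others are targets, with initial debt at least $n_2/(512B_1)$. The debt can drop by at most $\Gamma_2$, so Lemma~\ref{lem:search}(iii) gives
\[
\frac{n_2}{512B_1}-\Gamma_2\le\frac{2n_2+\Gamma_2}{rB_1},\qquad\text{and hence}\qquad\Gamma_2\ge\frac{n_2}{2048B_1}.
\]
On the other hand, Lemma~\ref{lem:search}(i) gives $\Gamma_2\le2\eta_2n_2+128r\lambda n_2K'/K$, where $K'$ is the number of accepted regions. Therefore $K'\ge K/(r^2B_1)$, as required. \qed

\subsection{A reduction from agnostic learning to discrimination}\label{sec:reduction}

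We now prove Theorem~\ref{thm:main}. We may assume $\gamma\le1/8$. The algorithm runs in epochs. Each epoch assumes that the current error is at most $\delta$, and corrects the hypothesis until no witness remains at scale about $\gamma\delta$. Because these two scales are close, few corrections are needed. The loss $B$ in Theorem~\ref{thm:disc} affects their number but not the approximation factor. Put
\[
\Theta=\left\lceil\log\frac{32\Delta}{\eps}\right\rceil,\qquad
\Lambda=\frac{\Theta(\Theta+2)}{\gamma},\qquad
\tau=\frac{\gamma}{2B\Theta(\Theta+1)},\qquad
J=\left\lceil\frac{2B\Theta^2}{\tau\gamma}\right\rceil+1,
\]
and $M=2+4BJ\Theta$, where $B$ comes from Theorem~\ref{thm:disc}. Both $J$ and $M$ are $H^{O(1)}$.

\begin{framed}
\noindent{\bf Algorithm {\tt Learn-Planar-Histogram}:}

\smallskip
\noindent Set $h=1$. For $\delta=2,1,\frac12,\dots$, down to the first value at most $\eps$, run an \emph{epoch}:
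\begin{enumerate}
\item Set $h_0=h$, $u=0$ and $\beta=\gamma\delta/\Theta$. During the epoch, $h(x)=h_0(x)+\delta\sinh u(x)$.
\item Make the following calls to {\tt Discriminate}, with $\alpha=\beta/(2M)$ and fresh examples.
\begin{itemize}
\item \emph{Down:} $w=(h-p)\mathbf 1_Y/(2M)$ with $Y=\{h>0\}$, $\phi=-h$ and $V=1$.
\item \emph{Up}, for each $t=1,2,4,\dots$ less than $2\Delta$:\\ $w=(p-h)\mathbf 1_Y/(2M)$ with $Y=\{h<t\}$, $\phi=h$ and $V=2/t$.
\end{itemize}
\item If all answers are {\sc None}, the epoch \emph{succeeds}. Set $h\leftarrow h_+$ and go to the next epoch.
\item If some answer is {\sc Far}, or this epoch has made $J$ updates, the epoch \emph{fails}. Set $h\leftarrow h_0$ and run no more epochs.
\item Otherwise take a call that returned a set $X$. On $X\cap Y$, \emph{update} $u$ by adding $\tau$ (Up) or subtracting $\tau$ (Down). Go to Step~2.
\end{enumerate}
Output the density proportional to $h$.
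\end{framed}

There are at most $\Theta$ epochs, and at most $\Theta$ values of $t$. The value $h(x)$ is computed in time $H^{O(1)}$ by replaying the updates at $x$. Generating examples takes more care, because $h$ may be concentrated on a set of tiny area. This is the purpose of the area bound $V$.

\begin{lemma}\label{lem:envelope}
At all times $|u|\le\Theta$. Examples for each call to {\tt Discriminate} can be generated in time $H^{O(1)}$ each, using at most one draw from $p$ each.
\end{lemma}

\begin{proof}
Let $e=2+\sum2t\mathbf 1_X$, where the sum is over all Up updates so far. We claim that $|h|\le e$ and $-2\Delta\le h\le4\Delta$. An update changes $h$ by at most $2\tau\delta\cosh u\le(\delta|\sinh u|+2)/3$. Since $u$ is a multiple of $\tau$, an update that moves $u(x)$ toward zero leaves $h(x)$ between its old value and $h_0(x)\ge0$. There are two other cases.
\begin{itemize}
\item In an Up update with $u(x)\ge0$, we have $\delta\sinh u\le h<t$. The new value lies in $[0,2t]$.
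\item In a Down update with $u(x)\le0$, we have $\delta|\sinh u|<h_0$. The new value is at least $-(h_0+2)/3$.
\end{itemize}
The claim follows by induction. Hence $\delta|\sinh u|\le6\Delta$, and $\delta>\eps/2$ gives $|u|\le\Theta$.

Draw a uniform point with probability $2/M$, and run the sampler of each past Up update with probability $4B/M$. This outputs a point with sub-probability density $e/M$. Keeping the point with probability $|h(x)|/e(x)$ gives the density $|h|/M$.

To generate an example, toss a fair coin. On heads, draw $x$ from $p$, and set $y=1$ with probability $1/M$ and $y=0$ otherwise. On tails, run the sampler for $|h|/M$ and set $y=-\mathrm{sign}\,h(x)$; if it outputs nothing, take $x$ uniform and $y=0$. The resulting weight is $(p-h)/(2M)$. Finally multiply $y$ by $\pm\mathbf 1_Y(x)$.
\end{proof}

Assume from now on that all answers of {\tt Discriminate} are correct.

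\begin{lemma}\label{lem:epoch}
If $\|p-h_0\|_1\le\delta$, the epoch succeeds.
\end{lemma}

\begin{proof}
Consider the potential
\[
\Psi=\int\delta(\cosh u-1)-(p-h_0)u .
\]
It starts at $0$ and is always at least $-\delta\Theta$. As long as $\Psi\le0$ we have $\int\cosh u\le\Theta+1$. Then $\|p-h\|_1\le\delta(\Theta+2)=\Lambda\beta$, so no call answers {\sc Far}.

The set of an update satisfies $\pm(p-h)(X\cap Y)\ge\beta/B$, with the sign of the update. Also $\cosh(u\pm\tau)-\cosh u\le\pm\tau\sinh u+\tau^2\cosh u$. So the update changes $\Psi$ by at most
\[
-\frac{\tau\beta}{B}+\tau^2\delta(\Theta+1)=-\frac{\tau\beta}{2B}.
\]
Thus $\Psi$ remains nonpositive, and $J$ updates would take it below $-\delta\Theta$.
\end{proof}

Fix a $k$-flat density $q\le\Delta$, with value $q_i$ on the triangle $T_i$, and let $\omega=\dtv(p,q)$.

\begin{lemma}\label{lem:twosided}
After a successful epoch, both $\int(h-q)_+$ and $\int(q-h)_+$ are at most $\omega+\gamma\delta$.
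\end{lemma}

\begin{proof}
Replacing $h$ by $h_+$ increases neither quantity, so consider $h$ before this is done.

The set $E=\{h>q\}$ is the union of the sets $T_i\cap\{-h<-q_i\}$, and it lies in $\{h>0\}$. The Down call found no witness, so $(h-p)(E)<\beta$. Hence $\int(h-q)_+=(h-p)(E)+(p-q)(E)\le\beta+\omega$.

Assign each triangle to the least power of two $t\ge\max(1,q_i)$. The triangles assigned to $t$ have total area at most $2/t$. The union $E_t$ of their sets $T_i\cap\{h<q_i\}$ lies in $\{h<t\}$. The Up call for $t$ found no witness, so $(p-h)(E_t)<\beta$. The sets $E_t$ partition $\{h<q\}$, and so $\int(q-h)_+\le\Theta\beta+\omega$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
The first epoch succeeds by Lemma~\ref{lem:epoch}. Let $\delta$ be the parameter of the last successful epoch and $h$ its result. By Lemma~\ref{lem:twosided}, $\|p-h\|_1\le4\omega+2\gamma\delta$. If a further epoch was run, it failed. Lemma~\ref{lem:epoch} then gives $\delta/2<4\omega+2\gamma\delta$, so $\delta<16\omega$. Otherwise $\delta\le\eps$.

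Normalization costs nothing. Let $\bar h=h/\int h$. If $\int h\ge1$ then $(\bar h-q)_+\le(h-q)_+$, and otherwise $(q-\bar h)_+\le(q-h)_+$. In both cases $\dtv(\bar h,q)\le\omega+\gamma\delta$. Therefore
\[
\dtv(\bar h,p)\le(2+16\gamma)\omega+\gamma\eps .
\]
Choose $q$ with $\omega\le\opt_{k,\Delta}(p)+\eps/8$ and rescale $\gamma$ to get the stated error.

There are $H^{O(1)}$ calls to {\tt Discriminate}, each with $\alpha\ge\eps/H^{O(1)}$. This gives the bounds on samples, time and description size.

Finally, the sampler for $h/M$ lets us estimate $\int h$ to within $\eps/16$ in time $H^{O(1)}/\eps^2$. If the estimate is at least $3/16$, then $\int h\ge1/8$, and the claims about evaluating and sampling $\bar h$ follow. Otherwise $\int h<1/4$, and Lemma~\ref{lem:twosided} gives $\omega>1/2$. In that case every density meets the guarantee, and we output the uniform one instead.
\end{proof}

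\subsection{Unimodal densities}\label{sec:unimodal}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:unimodal}}]
Let $f\le\Delta$ be unimodal, and let $\eps\le1/4$. The sets $F_j=\{f>j\eps\}$, $1\le j\le\Delta/\eps$, are convex and nested. By Sas's theorem~\cite{Sas39}, a planar convex body contains an $\ell$-gon with a $1-O(\ell^{-2})$ fraction of its area. So each $F_j$ of positive area contains a polygon with $O(\eps^{-1/2})$ vertices and a $1-\eps$ fraction of its area.

Let $P_j\subseteq F_j$ be the convex hull of the polygons with index at least $j$. The $P_j$ are nested and have $O(\Delta\eps^{-3/2})$ distinct vertices in all. So their edges extend to a triangulation of the square of that size. The function $q_0=\eps\sum_j\mathbf 1_{P_j}$ satisfies $q_0\le f$ and $\int(f-q_0)\le2\eps$. Its normalization is $O(\Delta\eps^{-3/2})$-flat, is bounded by $2\Delta$, and is within distance $2\eps$ of $f$. Now apply Theorem~\ref{thm:main} and rescale $\eps$.
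\end{proof}

\section{Lower bounds}\label{sec:lower}

The following statement makes Theorem~\ref{thm:lower-informal} precise. It applies to arbitrary hypotheses and unlimited running time.

\begin{theorem}
Let $k\ge4$ and $\Delta\ge2$, let $\eps$ be sufficiently small, and consider algorithms that succeed with probability $9/10$.
\begin{enumerate}
\item Learning $k$-flat densities bounded by $\Delta$ to error $\eps$ requires $\Omega(k/\eps^2)$ samples.
\item For any fixed $c<2$, no sample size depending only on $k,\Delta,\eps$ guarantees error $c\cdot\opt_{k,\Delta}(p)+\eps$ for all $p$ and $\eps$.
\item Learning unimodal densities bounded by $\Delta$ to error $\eps$ requires $\Omega(\eps^{-7/2})$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
Multiply a density on $[0,1)$ by the uniform density in the second coordinate. A histogram with $j$ intervals becomes $2j$-flat. Taking the first marginal of a hypothesis does not increase its error. Part~1 is therefore the standard bound for learning nearly uniform distributions on $\lfloor k/2\rfloor$ points.

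For part~2 we use~\cite[Section~4]{CDSS14}. It shows that no finite sample size gives a factor below $2$ for histograms with two intervals on $[0,1)$. The competing histograms in that proof have height at most $3/2$.

For part~3, take $m$ concentric discs in the square, with radii $1/4+j/(4m)$ for $1\le j\le m$. On each disc mark $\lceil\sqrt m\,\rceil$ pairs of disjoint caps, each of angle $1/\sqrt m$. A cap has height at most $1/(16m)$ and area $\Theta(m^{-3/2})$. Remove one cap from each pair, and call the resulting sets $F_j$. They are convex and nested. So the density proportional to $1+\frac1m\sum_j\mathbf 1_{F_j}$ is unimodal. It takes values in $[1/2,2]$, and its normalizing constant does not depend on the choices.

There are $\Theta(m^{3/2})$ binary choices, and they affect disjoint regions. Changing one of them moves the density by $\Theta(m^{-5/2})$ in $L_1$ distance and by $O(m^{-7/2})$ in squared Hellinger distance. Now use Assouad's argument~\cite{Tsy09}, with uniformly random choices. If the sample size is a small enough multiple of $m^{7/2}$, any guess of a given choice is wrong with probability at least $2/5$. So with probability at least $1/4$, a fifth of the guesses derived from the hypothesis are wrong, and its error is $\Omega(1/m)$. Take $m=\Theta(1/\eps)$.
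\end{proof}

\end{document}
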